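\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[lmargin=2cm,rmargin=2cm,tmargin=2cm,bmargin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\st}{\ : \ }
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\U}{\mathrm{U}_d}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}
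\newcommand{\form}[2]{\langle #1 | #2 | #1 \rangle}

\title{Polytopes and Limits to the Sparsification of the Uniform POVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aubrun and Lancien proved that, for telling two states apart, the uniform POVM on $\C^d$ can be replaced by a POVM with $O(d^2)$ outcomes. We determine how far this extends to $m$ equiprobable states. For fixed $0<\theta<1$, retaining a fraction $\theta$ of the bias of the uniform POVM on every such ensemble requires $d^2m^{\theta+o(1)}$ outcomes, and this many suffice, as $m \to \infty$ with $d \geq \log^2 m$.

The lower bound comes from a theorem about polytopes: if the convex hull of $n$ states on $\C^d$ contains every state depolarized to visibility $\eta$, then $n \geq c\,d^2e^{\eta d}/(1+\eta d)$. For $\eta \leq \min(1/2,d^{-1/2})$ this is optimal up to a factor $C(1+\eta d)^2$. The proof combines a rank argument with an endpoint estimate for a second order Gaussian Riesz transform.

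We also show that, at a fixed fraction $\theta<1$ of the steering threshold, the smallest local hidden state model for isotropic states under von Neumann measurements has $d^{2+\theta+o(1)}$ hidden states, and that the least distortion of the Hermitian $d \times d$ matrices with the operator norm in $\ell_\infty^n$, $n \geq d^2$, is of order $\max(1,d/\log(2n/d^2))$.
\end{abstract}

\maketitle

\section*{Introduction}

A polytope which lies inside the Euclidean ball $B_2^N$ and contains $\eta B_2^N$ has many vertices for two reasons: it must have full dimension, and the caps around its vertices must cover the sphere. A classical theorem of B\'ar\'any--F\"uredi, Carl--Pajor and Gluskin \cite{BF,CP,Gluskin} says that the two costs multiply, so that at least $cN\exp(c\eta^2N)$ vertices are needed. We prove that the same happens for the set of quantum states, with the exact constant in the exponent, and we deduce lower bounds on the size of quantum measurements.

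Our starting point is the work of Aubrun and Lancien \cite{AL}. They showed that the uniform POVM on $\C^d$, which has a continuum of outcomes, can be sparsified: a POVM with $O(\e^{-2}|\log \e|d^2)$ outcomes has the same bias, up to a factor $1 \pm \e$, on every pair of states. Thus for two hypotheses the trivial lower bound $d^2$ gives the right order. One may hope that a POVM of this size can replace the uniform POVM for any number of hypotheses.

We show that it cannot, and we find the exponent. Fix $0<\theta<1$. The smallest POVM which achieves at least $\theta$ times the bias of the uniform POVM on every ensemble of $m$ equiprobable states has
\[ d^2 m^{\theta+o(1)} \]
outcomes, as $m \to \infty$ with $d \geq \log^2 m$ (Theorem \ref{theorem:hypotheses}). For $m=d$ every exponent between $2$ and $3$ occurs. The same exponent $2+\theta$ governs the number of outcomes needed to simulate all noisy von Neumann measurements, at $\theta$ times the critical visibility (Theorem \ref{theorem:steering}). The lower bounds hold for arbitrary POVMs, with no assumption on ranks, weights or symmetry. To our knowledge, no bound of larger order than $d^2$ was known for the first problem with $m \leq d$, or for the second one.

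The lower bounds all follow from Theorem \ref{theorem:gauge}. Its proof differentiates twice a decomposition of $\proj{x}$ along the vertices of a polytope. This writes the identity of a space of dimension $d^2-1$ as a sum of rank one maps, one for each vertex. We control the sizes of these maps through an obstacle problem, following the recent work on dimension-free weak type inequalities of Ouyang--Spector--Stockdale \cite{OSS} and Chen--Chewi--Lu--Zhang \cite{CCLZ}.

Section \ref{section:POVM} sets up discrimination between several states. Section \ref{section:polytopes} contains the results on polytopes, and Section \ref{section:sparsification} the results on POVMs, each with a discussion of earlier work. Theorem \ref{theorem:gauge} is proved in Sections \ref{section:proof-gauge} and \ref{section:proof-riesz}, and the theorems on POVMs in Sections \ref{section:proof-hypotheses} and \ref{section:proof-steering}. Table \ref{table:summary} gives an overview.

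\subsection*{Notation}

Throughout, $d \geq 2$. We write $\cH(\C^d)$ for the real space of Hermitian operators, with inner product $\tr(AB)$, and $\cH_0(\C^d)$ for the traceless ones. The traceless part of $A$ is $\mathring{A}=A-(\tr A)\Id/d$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For $x \in \C^d$ we set
\[ Z(x) = \proj{x} - |x|^2\,\Id/d \in \cH_0(\C^d). \]
Inside an expectation, $\psi$ is a uniformly distributed unit vector of $\C^d$, and $g$ is a standard complex Gaussian vector, whose law $\gamma$ has density $\pi^{-d}e^{-|x|^2}$. If $F$ is positively homogeneous of degree $2$, then $\E F(g)=d\E F(\psi)$.

Logarithms are natural and $H_m=1+\frac12+\cdots+\frac1m$. The letters $C,c$ stand for positive universal constants, not necessarily the same in different places; $C_1,C_2,\dots$ are universal constants which stay fixed within a proof.

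\section{POVMs and discrimination between several states} \label{section:POVM}

A POVM with $n$ outcomes is a family $\M=(M_i)_{1 \leq i \leq n}$ of positive operators on $\C^d$ with sum $\Id$. Suppose that a system is in one of the equally likely states $\rho_1,\dots,\rho_m$. After measuring with $\M$, the best guess is correct with probability $\frac1m \sum_i \max_a \tr(M_i\rho_a)$. The \emph{bias} of $\M$ on this ensemble is the advantage over a blind guess,
\[ \beta_{\M}(\rho_1,\dots,\rho_m) = \frac1m \sum_{i=1}^n \max_{1 \leq a \leq m} \tr(M_i\rho_a) - \frac1m . \]
For $m=2$ it equals $\frac14\|\rho_1-\rho_2\|_{\M}$, where $\|B\|_{\M}=\sum_i|\tr(M_iB)|$ is the distinguishability norm of \cite{MWW}.

For a tuple $\Delta=(\Delta_1,\dots,\Delta_m)$ of Hermitian operators, put
\[ h_{\M}(\Delta) = \sum_{i=1}^n \max_a \tr(M_i\Delta_a). \]
This is the support function of the polytope
\[ K_{\M}^{m} = \Big\{ \Big( \sum_i p(a|i) M_i \Big)_{1 \leq a \leq m} \st p(a|i) \geq 0, \ \sum_a p(a|i)=1 \Big\}, \]
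whose points are called the \emph{post-processings} of $\M$ with $m$ outcomes. For $m=2$ it is an affine copy of the zonotope studied in \cite{AL}. For the uniform POVM $\U$, whose elements are the operators $d\proj{\psi}$ weighted by the uniform measure, sums become integrals:
\[ h_{\U}(\Delta) = d \E \max_a \form{\psi}{\Delta_a} = \E \max_a \form{g}{\Delta_a}. \]

Call a tuple \emph{balanced} if each $\Delta_a$ is traceless and $\sum_a\Delta_a=0$. We have $\beta_{\M}(\rho_1,\dots,\rho_m)=h_{\M}(\Delta)$ for the balanced tuple $\Delta_a=\frac1m(\rho_a-\frac1m\sum_b\rho_b)$. Up to a positive factor every balanced tuple arises in this way, from the states $\Id/d+t\Delta_a$ with $t$ small.

\begin{definition}
Let $0<\theta<1$. We denote by $n(d,m,\theta)$ the least number of outcomes of a POVM $\M$ on $\C^d$ such that $\beta_{\M} \geq \theta \beta_{\U}$ on all $m$-tuples of states, or equivalently such that
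\begin{equation} \label{eq:domination} h_{\M}(\Delta) \geq \theta\, h_{\U}(\Delta) \quad \text{for every balanced $m$-tuple } \Delta. \end{equation}
\end{definition}

This requirement is one-sided. Our lower bounds therefore apply in particular to two-sided approximations such as those of \cite{AL}, while our upper bounds concern only \eqref{eq:domination}.

Some restriction on the prior probabilities is needed if the advantage over a blind guess is to be preserved. Given a POVM with finitely many outcomes, there are a unit vector $x$ and a number $1/d<t<1$ such that $\form{x}{M_i} \leq t \tr M_i$ for all $i$. For the two states $\proj{x}$ and $\Id/d$ with prior odds $1:td$, this POVM gives no advantage at all, whereas $\U$ gives a positive one.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|l|c|c|}
\hline
Task ($0<\theta<1$ fixed) & Optimal size & Reference \\
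\hline
Fraction $\theta$ of the bias of $\U$, two hypotheses & $\Theta(d^2)$ & \cite{AL} \\
\hline
Fraction $\theta$ of the bias of $\U$, $m$ hypotheses ($m \to \infty$, $d \geq \log^2 m$) & $d^2m^{\theta+o(1)}$ & Theorem \ref{theorem:hypotheses} \\
\hline
Simulating von Neumann measurements at $\theta$ times the critical visibility & $d^{2+\theta+o(1)}$ & Theorem \ref{theorem:steering} \\
\hline
Polytope containing all states of visibility $s/d$ ($s \to \infty$, $s \leq \sqrt d$) & $d^2e^{s+O(\log s)}$ & Theorem \ref{theorem:polytope} \\
\hline
\end{tabular}
\medskip
\caption{Numbers of outcomes and of vertices}
\label{table:summary}
\end{table}

\section{Polytopes of states} \label{section:polytopes}

\subsection{Decomposing a random pure state}

To a finite family $\mathcal{A}=(A_i)_{1 \leq i \leq n}$ in $\cH_0(\C^d)$ we attach the gauge of the polytope $\conv\{0,A_1,\dots,A_n\}$,
\[ j_{\mathcal{A}}(B) = \inf \Big\{ \sum_i q_i \st q_i \geq 0, \ \sum_i q_iA_i=B \Big\} \in [0,+\infty]. \]
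It is convex, lower semicontinuous and positively homogeneous. Our main estimate says that it is large on a typical pure state unless the family is large.

\begin{theorem} \label{theorem:gauge}
Let $\mathcal{A}=(A_i)_{1 \leq i \leq n}$ be a family in $\cH_0(\C^d)$ with $\|A_i\|_2 \leq 1$ for all $i$, and let $s>0$. If $\E j_{\mathcal{A}}(Z(\psi)) \leq d/s$, then
\[ n \geq d^2 \max \Big( 1, \frac{e^{s-3}-1}{s} \Big) \geq c\, d^2 \frac{e^s}{1+s}. \]
\end{theorem}

The proof is in Section \ref{section:proof-gauge}. We first draw the geometric consequences.

\subsection{Approximation of the set of states}

For $0<\eta<1$, let $v(d,\eta)$ be the least number of states on $\C^d$ whose convex hull contains $\eta\rho+(1-\eta)\Id/d$ for every state $\rho$. The parameter $\eta$ is called the visibility.

Aubrun and Szarek \cite{AS} proved that $\log v(d,1/4)$ is of order $d$. Lower bounds on the extension complexity of such approximations were obtained by Fawzi \cite{Fawzi} and by Song and Parrilo \cite{SP}. The range which matters for measurements is different, namely $\eta \leq (\log d)/d$, and there the usual arguments do not improve on the dimension count $v(d,\eta) \geq d^2$. Covering the pure states by caps gives a bound of order $e^{\eta d}$ only. The volume estimates of \cite{BF,CP,Gluskin} are effective only for $\eta \gg d^{-1/2}$, because the set of states has volume radius of order $d^{-1/2}$.

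\begin{theorem} \label{theorem:polytope}
For every $0<\eta<1$,
\[ v(d,\eta) \geq c\,d^2 \frac{e^{\eta d}}{1+\eta d}. \]
For $0<\eta \leq 1/2$ we have $v(d,\eta) \leq C d^2(1+\eta d)\,e^{\eta d+\eta^2d}$.
\end{theorem}

\begin{proof}
If the states $\rho_1,\dots,\rho_n$ are as in the definition and $A_i=\mathring{\rho}_i$, then $\|A_i\|_2 \leq 1$ and $j_{\mathcal{A}}(Z(\psi)) \leq 1/\eta$ for every unit vector $\psi$. The lower bound is Theorem \ref{theorem:gauge} with $s=\eta d$.

For the upper bound we combine Gr\"unbaum's inequality with the $\e$-net theorem, a method used for general convex bodies in \cite{Naszodi}. Comparing support functions, it is enough to find unit vectors $\psi_1,\dots,\psi_n$ such that $\max_i\form{\psi_i}{B} \geq \eta$ for every $B \in \cH_0(\C^d)$ with largest eigenvalue $1$.

Fix such a $B$ and a unit vector $x$ with $Bx=x$. Then $\form{\psi}{B}$ is distributed as $t+(1-t)\form{\phi}{B}$, where $\P(1-t \leq r)=r^{d-1}$ for $r \in [0,1]$, and $\phi$ is an independent uniform unit vector of $x^\perp$. The variable $\form{\phi}{B}$ is a linear function of a uniform point in a simplex. By \cite{Grunbaum}, it is at least equal to its mean $-1/(d-1)$ with probability at least $1/e$. When this happens and $1-t \leq (1-\eta)(1-1/d)$, we have $\form{\psi}{B} \geq (td-1)/(d-1) \geq \eta$. Hence
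\[ \P(\form{\psi}{B} \geq \eta) \geq e^{-2}(1-\eta)^{d} \geq \delta := \exp(-2-\eta d-\eta^2d). \]
These events are half-spaces in the variable $Z(\psi)$, so they form a class of VC-dimension at most $d^2$. By the $\e$-net theorem \cite{HW,BEHW}, some set of at most $Cd^2\delta^{-1}\log(1/\delta)$ points meets every member of the class which has probability at least $\delta$.
\end{proof}

\subsection{Embedding the operator norm into $\ell_\infty^n$}

The least distortion of a linear embedding of $\ell_2^N$ into $\ell_\infty^n$ is of order $\max(1,\sqrt{N/\log(2n/N)})$ \cite{BF,CP,Gluskin}. Here is the counterpart for matrices.

\begin{corollary}
For $n \geq d^2$, the least distortion of a linear embedding of $(\cH(\C^d),\|\cdot\|_\infty)$ into $\ell_\infty^n$ is, up to universal factors, $\max(1,d/\log(2n/d^2))$.
\end{corollary}

\begin{proof}
An embedding with distortion $\kappa$ is given by Hermitian operators $\Phi_1,\dots,\Phi_n$ with $\|\Phi_i\|_1 \leq 1$ and $\|B\|_\infty \leq \kappa \max_i|\tr(\Phi_iB)|$ for all $B$. By duality every state lies in $\kappa\conv\{\pm\Phi_i\}$. Theorem \ref{theorem:gauge}, applied to the $2n$ operators $\pm\mathring{\Phi}_i$ with $s=d/\kappa$, gives $d/\kappa \leq C\log(2n/d^2)$.

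Conversely, the real and imaginary parts of the entries give distortion at most $\sqrt2\,d$ with $d^2$ coordinates. So we may assume that $n/d^2$ exceeds a large constant. For $\eta=\min(\frac12,\frac{1}{6d}\log(n/d^2))$, Theorem \ref{theorem:polytope} gives $v(d,\eta) \leq Cd^2e^{3\eta d} \leq n$. Let $(\rho_i)$ be the corresponding states and $t=\tr B/d$. Then $\max_i|\tr(\rho_iB)|$ is at most $\|B\|_\infty$, and it dominates both $|t|$ and $\|\eta B+(1-\eta)t\,\Id\|_\infty$. It is therefore at least $\eta\|B\|_\infty/2$.
\end{proof}

\section{Sparsifying the uniform POVM} \label{section:sparsification}

\subsection{Several hypotheses}

Theorem 4.3 of \cite{AL} implies that $n(d,2,1-\e) \leq C\e^{-2}|\log\e|d^2$ for $0<\e\leq 1/2$. That theorem is modelled on the approximation of zonoids by zonotopes, for which a number of segments proportional to the dimension is now known to suffice in all cases \cite{RR}. For $m \geq 3$ the relevant body is $K^m_{\M}$, and the answer is the following.

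\begin{theorem} \label{theorem:hypotheses}
Let $0<\theta<1$ and $d,m \geq 2$.
\begin{enumerate}
\item[(i)] If $d \geq \log^2 m$, then
\[ n(d,m,\theta) \geq c\,\frac{d^2m^{\theta}}{1+\theta\log m}. \]
\item[(ii)] If $\log m \geq C/(1-\theta)$, then
\[ n(d,m,\theta) \leq d^2m^{\theta}\exp\big(C\sqrt{\log m \, \log\log m}\big). \]
\end{enumerate}
\end{theorem}

By (i), when $d \geq \log^2m$, a POVM with $Kd^2$ outcomes retains at most a fraction $C\log(2K)/\log m$ of the bias of $\U$ on some ensemble of $m$ states. So no construction with $O(d^2)$ outcomes, random or not, extends the theorem of \cite{AL} to an unbounded number of hypotheses, even if an arbitrary constant factor is lost.

The POVM in (ii) is random, as in \cite{AL}. A direct net argument cannot produce it, since a tuple of states has about $md^2$ parameters, which is more than the number of outcomes. We first show that a fraction close to $\theta$ of the bias of $\U$ is always carried by $m^{\theta+o(1)}$ of the hypotheses (Lemma \ref{lemma:few-hypotheses}).

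\subsection{Noisy von Neumann measurements}

An orthonormal basis $e=(e_a)_{1 \leq a \leq d}$ and a visibility $\eta$ define the POVM
\begin{equation} \label{eq:noisy} P^{e,\eta}_a = \eta\proj{e_a}+(1-\eta)\Id/d, \qquad 1 \leq a \leq d. \end{equation}
Let $r(d,\eta)$ be the least number of outcomes of a POVM which has all the POVMs \eqref{eq:noisy}, for all bases $e$, among its post-processings.

This is also the size of the smallest local hidden state model, under von Neumann measurements, for the isotropic state of visibility $\eta$ on $\C^d \otimes \C^d$. Indeed, measuring one half of this state in the basis $e$ leaves the other half in the unnormalized states $\frac1d(P_a^{e,\eta})^T$, and an ensemble $(p_i,\sigma_i)$ of hidden states corresponds to the POVM $(dp_i\sigma_i^T)$.

If a continuum of outcomes is allowed, the uniform POVM works up to the critical visibility
\[ \eta_d = \frac{H_d-1}{d-1} \sim \frac{\log d}{d}, \]
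and no POVM works beyond it \cite{APBTA,WJD}. Models with finitely many hidden variables were constructed by Bowles, Hirsch, Quintino and Brunner \cite{BHQB}. For qubits, Zhang, Zhang and Chitambar \cite{ZZC} used zonotopes to show that $c(\frac12-\eta)^{-2/5} \leq r(2,\eta) \leq C(\frac12-\eta)^{-4/5}$. We determine the growth with the dimension.

\begin{theorem} \label{theorem:steering}
Let $0<\theta<1$. If $\log d \geq C/(1-\theta)$, then
\[ c\,\frac{d^{2+\theta}}{\log d} \leq r(d,\theta\eta_d) \leq C d^{2+\theta}\log^5 d. \]
\end{theorem}

In other words, such a model costs $(2+\theta+o(1))\log_2 d$ bits of shared randomness. We do not know the exact lower order factors in Theorems \ref{theorem:polytope}, \ref{theorem:hypotheses} and \ref{theorem:steering}.

\section{Proof of Theorem \ref{theorem:gauge}} \label{section:proof-gauge}

Write $\partial_j=\partial/\partial x_j$ and $\bar\partial_j=\partial/\partial\bar x_j$. The complex Hessian of a real function $u$ on $\C^d$ is the Hermitian matrix $Du=(\bar\partial_j\partial_k u)_{j,k}$. We normalize the Ornstein--Uhlenbeck operator on $L^2(\gamma)$ as
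\[ \cL = -\sum_j \partial_j\bar\partial_j + \frac12\sum_j (x_j\partial_j+\bar x_j\bar\partial_j). \]
Its domain is the Gaussian Sobolev space $W^{2,2}(\gamma)$. In terms of the real gradient, $\int w\,\cL u\,\mathrm{d}\gamma=\frac14\int\nabla w\cdot\nabla u\,\mathrm{d}\gamma$ for real $u \in W^{2,2}(\gamma)$ and $w \in W^{1,2}(\gamma)$.

The normalized complex Hermite polynomials $\mathrm{He}_{\mathbf{p},\mathbf{q}}$, indexed by pairs of multi-indices, are an orthonormal basis of eigenvectors of $\cL$, with eigenvalues $(|\mathbf{p}|+|\mathbf{q}|)/2$. The operator $\bar\partial_j\partial_k$ lowers $p_k$ and $q_j$ by one and multiplies by $\sqrt{p_kq_j}$. Hence, for $u \in W^{2,2}(\gamma)$,
\begin{equation} \label{eq:L2} \int \|Du\|_2^2\,\mathrm{d}\gamma = \sum_{\mathbf{p},\mathbf{q}} |\mathbf{p}|\,|\mathbf{q}|\,|\hat u(\mathbf{p},\mathbf{q})|^2 \leq \int |\cL u|^2\,\mathrm{d}\gamma. \end{equation}
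For a real function $f \in L^2(\gamma)$, define the matrix-valued function
\[ Tf = D\,\cL^{-1}\Big(f-\int f\,\mathrm{d}\gamma\Big), \]
the inverse being taken on functions of mean zero. If $B \in \cH_0(\C^d)$, the quadratic form $Q_B(x)=\form{x}{B}$ has mean zero and satisfies $\cL Q_B=Q_B$. Therefore
\begin{equation} \label{eq:reproducing} TQ_B(x) = B \quad \text{for every } x. \end{equation}

The projection onto polynomials of degree two also recovers $B$ from $Q_B$, and it is the tool used in \cite{Fawzi}. The advantage of $T$ is that, on nonnegative functions, it is controlled by the mean alone once large values are truncated. This is the content of the next proposition, proved in Section \ref{section:proof-riesz}. The coefficient $1$ in front of the logarithm is what makes our exponents exact.

\begin{proposition} \label{proposition:riesz}
Let $\Psi(w)=w\,(2+\log(1+1/w))$ for $w>0$, and $\Psi(0)=0$. For every nonnegative $f \in L^2(\gamma)$,
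\[ \int \min(1,\|Tf\|_2)\,\mathrm{d}\gamma \leq \Psi\Big(\int f\,\mathrm{d}\gamma\Big). \]
\end{proposition}

Let us deduce Theorem \ref{theorem:gauge}. The closed cone generated by $\mathcal{A}$ contains $Z(\psi)$ for almost every $\psi$, hence for every $\psi$, so it is the whole of $\cH_0(\C^d)$. This space has dimension $d^2-1$, so $n \geq d^2$. Moreover $j_{\mathcal{A}}$ is finite, and therefore continuous. Since $j_{\mathcal{A}}(Z(\psi)) \geq \|Z(\psi)\|_2 \geq 1/2$, we also have $s \leq 2d \leq d^2$.

For each $x \in \C^d$, the infimum defining $j_{\mathcal{A}}(Z(x))$ is attained by coefficients supported on a linearly independent subfamily of $\mathcal{A}$. Taking the first such subfamily in some fixed order, we obtain Borel functions $q_i \geq 0$ with
\[ \sum_{i=1}^n q_i(x)A_i = Z(x), \qquad \sum_{i=1}^n q_i(x) = j_{\mathcal{A}}(Z(x)). \]
They grow at most quadratically, so they belong to $L^2(\gamma)$. Their means $w_i$ satisfy
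\begin{equation} \label{eq:mass} \sum_i w_i = \E j_{\mathcal{A}}(Z(g)) = d\E j_{\mathcal{A}}(Z(\psi)) \leq d^2/s. \end{equation}

Pairing the decomposition with $B \in \cH_0(\C^d)$ gives $Q_B=\sum_i\tr(A_iB)\,q_i$. We apply $T$ to this identity, for $B$ in a basis, and use \eqref{eq:reproducing}. For almost every $x$ we obtain
\begin{equation} \label{eq:identity} B = \sum_{i=1}^n \tr(A_iB)\,Tq_i(x) \quad \text{for all } B \in \cH_0(\C^d). \end{equation}
Fix such an $x$ and let $S=\{i \st \|Tq_i(x)\|_2>1\}$. Let $V$ be the orthogonal complement of $\{A_i \st i \in S\}$ in $\cH_0(\C^d)$, let $\Pi$ be the orthogonal projection onto $V$, and let $(B_l)$ be an orthonormal basis of $V$. By \eqref{eq:identity},
\[ \dim V = \sum_l \sum_{i \notin S} \tr(A_iB_l)\tr(B_l\,Tq_i(x)) = \sum_{i \notin S} \tr\big(\Pi(A_i)\,Tq_i(x)\big) \leq \sum_{i \notin S}\|Tq_i(x)\|_2. \]
Since $\dim V \geq d^2-1-\card S$, it follows that
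\[ d^2-1 \leq \sum_{i=1}^n \min(1,\|Tq_i(x)\|_2). \]
We integrate this inequality. The function $\Psi$ is concave and increasing, so Proposition \ref{proposition:riesz} and \eqref{eq:mass} give
\[ d^2-1 \leq \sum_{i=1}^n\Psi(w_i) \leq n\Psi\Big(\frac{d^2}{sn}\Big) = \frac{d^2}{s}\Big(2+\log\Big(1+\frac{sn}{d^2}\Big)\Big). \]
As $s \leq d^2$, we conclude that $s-3 \leq \log(1+sn/d^2)$. This proves the theorem.

\section{Proof of Proposition \ref{proposition:riesz}} \label{section:proof-riesz}

We use a decomposition known in potential theory as partial balayage \cite{GS}. Ouyang, Spector and Stockdale \cite{OSS} used it in place of the Calder\'on--Zygmund decomposition to obtain a dimension-free weak type inequality. Chen, Chewi, Lu and Zhang (\cite{CCLZ}, Section 3.1) did the same for the second order Gaussian Riesz transform. The next lemma is a form of their argument, and we include a short proof.

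\begin{lemma} \label{lemma:obstacle}
Let $f \in L^2(\gamma)$ be nonnegative with mean $1$, and let $0<t<1$. There is a set $\Omega \subset \C^d$ with $\gamma(\Omega) \leq t$ and
\[ \int_{\C^d\setminus\Omega}\|Tf\|_2^2\,\mathrm{d}\gamma \leq 1/t. \]
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be the set of functions $v$ with $0 \leq v \leq 1/t$ and mean $1$. It is a nonempty, convex and weakly compact subset of $L^2(\gamma)$. The continuous convex functional $v \mapsto \int(f-v)\cL^{-1}(f-v)\,\mathrm{d}\gamma$ therefore attains its minimum at some $v \in \mathcal{C}$. With $u_0=\cL^{-1}(f-v)$, the first order condition is
\begin{equation} \label{eq:first-order} \int u_0\,(v'-v)\,\mathrm{d}\gamma \leq 0 \quad \text{for all } v' \in \mathcal{C}. \end{equation}
Choose $\kappa \in \R$ with $\gamma(u_0>\kappa) \leq t \leq \gamma(u_0 \geq \kappa)$, and put $u=u_0-\kappa$. Then $u \in W^{2,2}(\gamma)$ and $\cL u=f-v$. By the choice of $\kappa$, some $v' \in \mathcal{C}$ equals $1/t$ on $\{u>0\}$ and $0$ on $\{u<0\}$. The function $u(v'-v)$ is nonnegative, and its integral is nonpositive by \eqref{eq:first-order}. So, almost everywhere,
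\[ v=1/t \ \text{ on } \{u>0\}, \qquad v=0 \ \text{ on } \{u<0\}. \]
In particular $\Omega=\{u>0\}$ has measure at most $t$.

Next we check that $u \geq 0$. The function $u_-=\max(-u,0)$ satisfies $u_-v=0$, whence
\[ 0 \leq \int u_-f\,\mathrm{d}\gamma = \int u_-\cL u\,\mathrm{d}\gamma = -\frac14\int|\nabla u_-|^2\,\mathrm{d}\gamma. \]
Thus $u_-$ is constant. The constant is zero, since otherwise $v$ would vanish almost everywhere.

So $u=0$ almost everywhere outside $\Omega$. The weak gradient of a Sobolev function vanishes almost everywhere on each of its level sets (\cite{GT}, Lemma 7.7). Applying this to $u$ and then to its first derivatives shows that $Du=0$ almost everywhere outside $\Omega$. Since $Tf=Tv+Du$, inequality \eqref{eq:L2} gives
\[ \int_{\C^d\setminus\Omega}\|Tf\|_2^2\,\mathrm{d}\gamma \leq \int\|Tv\|_2^2\,\mathrm{d}\gamma \leq \int v^2\,\mathrm{d}\gamma \leq 1/t. \qedhere \]
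\end{proof}

Chebyshev's inequality would now give a weak type estimate with constant $2$, and hence only half of the exponent in Theorem \ref{theorem:gauge}. To avoid this loss we use the lemma for all $t$ at once.

\begin{proof}[Proof of Proposition \ref{proposition:riesz}]
Let $w$ be the mean of $f$. The cases $w=0$ and $w \geq 1$ are trivial, so assume that $0<w<1$ and put $L=\log(1/w)$. Let $F:(0,1)\to[0,\infty)$ be the decreasing rearrangement of $\|Tf\|_2/w$ with respect to $\gamma$. Lemma \ref{lemma:obstacle}, applied to $f/w$, shows that $\int_t^1F(r)^2\,\mathrm{d}r \leq 1/t$ for every $t \in (0,1)$. By Fubini's theorem,
\[ \int_w^1 rF(r)^2\,\mathrm{d}r = w\int_w^1F(r)^2\,\mathrm{d}r+\int_w^1\int_t^1F(r)^2\,\mathrm{d}r\,\mathrm{d}t \leq 1+L. \]
The Cauchy--Schwarz inequality then yields
\[ \int_w^1F(r)\,\mathrm{d}r \leq \Big(\int_w^1rF(r)^2\,\mathrm{d}r\Big)^{1/2}\Big(\int_w^1\frac{\mathrm{d}r}{r}\Big)^{1/2} \leq 1+L. \]
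Finally,
\[ \int\min(1,\|Tf\|_2)\,\mathrm{d}\gamma = \int_0^1\min(1,wF(r))\,\mathrm{d}r \leq w+w(1+L) \leq \Psi(w). \qedhere \]
\end{proof}

\section{Proof of Theorem \ref{theorem:hypotheses}} \label{section:proof-hypotheses}

\subsection{The lower bound}

Let $\M=(M_i)_{1 \leq i \leq n}$ satisfy \eqref{eq:domination}, with all $M_i \neq 0$. We apply Theorem \ref{theorem:gauge} to the operators $A_i=\mathring{M}_i/\tr M_i$, which have Hilbert--Schmidt norm at most $1$.

Let $x_1,\dots,x_m$ be independent uniform unit vectors. Let $\Gamma_a$ be the set of unit vectors $\psi$ for which $|\langle x_b,\psi\rangle|$ is largest at $b=a$. Almost surely these sets partition the sphere up to a null set. Put
\[ N_a = d\E_\psi\big[\mathbf{1}_{\Gamma_a}(\psi)\proj{\psi}\big]. \]
This is a POVM, and $\sum_a\tr(N_a\Delta_a) \leq h_{\U}(\Delta)$ for every $\Delta$. By \eqref{eq:domination}, the balanced tuple $(\theta\mathring{N}_a)$ satisfies $\sum_a\tr(\theta\mathring{N}_a\Delta_a) \leq h_{\M}(\Delta)$ for every balanced $\Delta$. On the space of balanced tuples, $h_{\M}$ is the support function of the compact convex set formed by the traceless parts of the points of $K^m_{\M}$. Hence there are transition probabilities $p(a|i)$ such that
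\[ \theta\mathring{N}_a = \sum_i p(a|i)\,(\tr M_i)\,A_i \quad \text{for every } a. \]
It follows that $\theta\sum_aj_{\mathcal{A}}(\mathring{N}_a) \leq \sum_i\tr M_i=d$. The operators $N_a$ are identically distributed, so
\begin{equation} \label{eq:gauge-N} \E j_{\mathcal{A}}(\mathring{N}_1) \leq \frac{d}{\theta m}. \end{equation}

By unitary invariance, $\E[\mathring{N}_1\,|\,x_1]=\lambda Z(x_1)$ for some number $\lambda$. Set $\mu=d\E\max_a|\langle x_a,\psi\rangle|^2$, which is larger than $1$. Pairing with $\proj{x_1}$ and taking expectations, we find
\[ \lambda\Big(1-\frac1d\Big) = \E\form{x_1}{N_1}-\frac{\E\tr N_1}{d} = \frac{\mu-1}{m}. \]
So $\lambda \geq (\mu-1)/m$. By Jensen's inequality and \eqref{eq:gauge-N},
\[ \E j_{\mathcal{A}}(Z(x_1)) \leq \frac{d}{\theta m\lambda} \leq \frac ds, \qquad \text{where } s=\theta(\mu-1). \]

It remains to estimate $\mu$. Given $\psi$, the numbers $|\langle x_a,\psi\rangle|^2$ are independent and distributed as $1-\exp(-\xi_a/(d-1))$, with $\xi_a$ standard exponential variables. The maximum $\xi$ of the $\xi_a$ has mean $H_m$ and variance at most $2$. Therefore
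\[ 2H_m \geq \mu \geq d\E(1-e^{-\xi/d}) \geq H_m-\frac{H_m^2+2}{2d} \geq \log m-C, \]
where the last step uses $d \geq \log^2m$. Thus $\theta\log m-C \leq s \leq 1+2\theta\log m$, and Theorem \ref{theorem:gauge} gives (i).

\subsection{Random POVMs} \label{subsection:random}

We collect the tools for the upper bounds. For $B \in \cH(\C^d)$, let $X_B(\psi)=d\form{\psi}{B}$ and $\|B\|_{2(1)}=(\tr B^2+(\tr B)^2)^{1/2}$. Then
\begin{equation} \label{eq:moments} \frac{\|B\|_{2(1)}}{\sqrt{18}} \leq \E|X_B| \leq \|B\|_{2(1)}, \qquad \|X_B\|_{L^q} \leq Cq\|B\|_{2(1)} \quad (q \geq 1); \end{equation}
see \cite{LW}, and Proposition 4.1 and Lemma 7.2 in \cite{AL}. For traceless $B$, the Gaussian form $Q_B(g)$ obeys the same moment bound, by hypercontractivity. Using these bounds with exponent $q(1+\log k)$, we get for traceless $B_1,\dots,B_k$
\begin{equation} \label{eq:max} \big\|\max_j|X_{B_j}|\big\|_{L^q}+\big\|\max_j|Q_{B_j}(g)|\big\|_{L^q} \leq Cq(1+\log k)\max_j\|B_j\|_2. \end{equation}

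We use Bernstein's inequality in the following form (\cite{BLM}, Theorem 2.10). If $Y_1,\dots,Y_n$ are independent copies of $Y$, and $\E|Y|^q \leq \sigma(bq)^q$ for all integers $q \geq 2$, then for $t>0$
\begin{equation} \label{eq:bernstein} \P\Big(\Big|\frac1n\sum_iY_i-\E Y\Big| \geq t\Big) \leq 2\exp\Big(-cn\min\Big(\frac{t^2}{\sigma b^2},\frac tb\Big)\Big). \end{equation}

\begin{proposition}[\cite{AL}, Section 6] \label{proposition:AL}
Let $0<\e<1$, let $n \geq C\e^{-2}d^2$, and let $\psi_1,\dots,\psi_n$ be independent uniform unit vectors. With probability at least $3/4$,
\begin{equation} \label{eq:good-event} \frac dn\sum_i\proj{\psi_i} \leq (1+\e)\Id \quad \text{and} \quad \frac12\E|X_B| \leq \frac1n\sum_i|X_B(\psi_i)| \leq 2\E|X_B| \ \text{ for all } B \in \cH(\C^d). \end{equation}
\end{proposition}

When \eqref{eq:good-event} holds, we define a POVM $\M$ with $n+1$ outcomes by
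\begin{equation} \label{eq:random-POVM} M_i = \frac{d}{(1+\e)n}\proj{\psi_i} \quad (1 \leq i \leq n), \qquad M_0=\Id-\sum_{i=1}^nM_i. \end{equation}
If $\sum_a\Delta_a=0$, then $\max_a\tr(M_0\Delta_a) \geq 0$, and so
\begin{equation} \label{eq:empirical} (1+\e)\,h_{\M}(\Delta) \geq \widehat h(\Delta) := \frac1n\sum_{i=1}^n\max_aX_{\Delta_a}(\psi_i) \geq 0. \end{equation}

\subsection{Discarding hypotheses}

Let $\Delta$ be balanced. Then $\max_bX_{\Delta_b} \geq \max(0,X_{\Delta_a})$ for each $a$, and $X_{\Delta_a}$ has mean zero. Hence $h_{\U}(\Delta) \geq \frac12\E|X_{\Delta_a}|$, and \eqref{eq:moments} gives
\begin{equation} \label{eq:radius} \max_a\|\Delta_a\|_2 \leq C\,h_{\U}(\Delta). \end{equation}

\begin{lemma} \label{lemma:few-hypotheses}
Let $m \geq C$, $\ell=\log m$ and $0<\tau<1$. For every balanced $m$-tuple $\Delta$, there is a set $J \subset \{1,\dots,m\}$ with $\card J \leq m^\tau\exp(C\sqrt{\ell\log\ell})$ such that
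\[ \E\max\Big(0,\max_{a \in J}X_{\Delta_a}\Big) \geq (\tau-1/\ell)\,h_{\U}(\Delta). \]
\end{lemma}

The proof adds noise to the optimal decision rule, and then imitates the noisy rule with a short random list of answers, as is done in channel simulation (see e.g.\ \cite{HJMR}).

\begin{proof}
By homogeneity we may work with the forms $Q_a=Q_{\Delta_a}$ and Gaussian vectors. Let $F=\max_aQ_a \geq 0$, and let $\alpha(x)$ be the smallest index at which this maximum is attained. By \eqref{eq:max} and \eqref{eq:radius}, $\|F\|_{L^2(\gamma)} \leq C\ell\,h_{\U}(\Delta)$.

Let $g'$ be an independent copy of $g$, and $y=\sqrt\tau\,g+\sqrt{1-\tau}\,g'$. Put
\[ \pi_a=\P(\alpha(y)=a), \qquad \varphi_a(x)=\P(\alpha(y)=a\,|\,g=x), \]
and ignore the indices with $\pi_a=0$, for which $\varphi_a=0$. Since $\Delta_a$ is traceless, $\E[Q_a(g)\,|\,y]=\tau Q_a(y)$. Hence
\begin{equation} \label{eq:noisy-rule} \E\sum_a\varphi_a(g)Q_a(g) = \E Q_{\alpha(y)}(g) = \tau\E F(y) = \tau\,h_{\U}(\Delta). \end{equation}

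Let $u=\sqrt{6\log\ell/\ell}$, which is at most $1/2$ for large $m$. Let $K=m^{\tau+2u}$ and $G(x)=\{a \st \varphi_a(x) \leq K\pi_a\}$. Nelson's hypercontractive inequality \cite{Nelson} states that $\|\E[f(y)\,|\,g]\|_{L^{1+u}} \leq \|f(y)\|_{L^{1+\tau u}}$. For the indicator function of $\{\alpha=a\}$ it gives
\[ \E\varphi_a(g)^{1+u} \leq \pi_a^{(1+u)/(1+\tau u)} \leq \pi_a^{(1+u)(1-\tau u)}. \]
Therefore, using concavity for the sum over $a$,
\[ \P\big(\alpha(y) \notin G(g)\big) \leq \sum_a\frac{\E\varphi_a(g)^{1+u}}{(K\pi_a)^u} \leq K^{-u}\sum_a\pi_a^{1-\tau u(1+u)} \leq K^{-u}m^{\tau u(1+u)} \leq m^{-u^2}=\ell^{-6}. \]
Write $Q_a^+=\max(0,Q_a)$. By \eqref{eq:noisy-rule} and the Cauchy--Schwarz inequality,
\begin{equation} \label{eq:truncated} \E\sum_{a \in G(g)}\varphi_a(g)Q_a^+(g) \geq \tau\,h_{\U}(\Delta)-\E\big[F(g)\mathbf{1}_{\alpha(y) \notin G(g)}\big] \geq (\tau-C\ell^{-2})\,h_{\U}(\Delta). \end{equation}

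Now let $J$ consist of $\lceil K\ell\rceil$ independent draws from the distribution $\pi$; this number is within the announced bound. Fix $x \in \C^d$ and $t>0$. Let $S=\{a \in G(x) \st Q_a(x)>t\}$ and $\nu=\sum_{a \in S}\varphi_a(x)$. Then $\nu \leq 1$ and $\pi(S) \geq \nu/K$, so
\[ \P(J \cap S \neq \emptyset) \geq 1-e^{-\ell\nu} \geq (1-1/m)\,\nu. \]
Integrating over $t>0$, we obtain
\[ \E_J\max_{a \in J}Q_a^+(x) \geq (1-1/m)\sum_{a \in G(x)}\varphi_a(x)Q_a^+(x). \]
We integrate over $x$ and use \eqref{eq:truncated}. Since $1/m+C\ell^{-2} \leq 1/\ell$ for large $m$, some realization of $J$ has the required property.
\end{proof}

\subsection{The upper bound}

Let $\ell=\log m$ and $\e=1/\ell$, and let $\tau \in (0,1)$, to be chosen below. Let $k$ be the smaller of $m$ and the integer part of the bound on $\card J$ in Lemma \ref{lemma:few-hypotheses}. We draw $n=\lceil C_1kd^2\ell^5\rceil$ independent uniform unit vectors $\psi_i$.

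For a $k$-tuple $B$ in the Hilbert--Schmidt unit ball of $\cH_0(\C^d)$, let $Y_B=\max(0,X_{B_1},\dots,X_{B_k})$. By \eqref{eq:max}, inequality \eqref{eq:bernstein} applies with $\sigma=1$ and $b=C\ell$. So $\frac1n\sum_iY_B(\psi_i) \geq \E Y_B-\e$, except with probability $2\exp(-cn/\ell^4)$. The unit ball has an $(\e/k)$-net with at most $(3k/\e)^{d^2}$ points, which gives at most $\exp(Ckd^2\ell)$ tuples. If $C_1$ is large enough, then with positive probability the inequality holds for all these tuples and \eqref{eq:good-event} holds too. Fix such a choice of the vectors $\psi_i$.

Let $B$ be any $k$-tuple in the unit ball, and $B'$ a tuple from the net with $\|B_j-B'_j\|_2 \leq \e/k$ for all $j$. We have $|Y_B-Y_{B'}| \leq \sum_j|X_{B_j-B'_j}|$. By \eqref{eq:moments} and \eqref{eq:good-event}, this sum has expectation at most $\e$ and empirical mean at most $2\e$. By homogeneity, every traceless $k$-tuple therefore satisfies
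\[ \frac1n\sum_iY_B(\psi_i) \geq \E Y_B-4\e\max_j\|B_j\|_2. \]

Given a balanced $m$-tuple $\Delta$, we apply this to $B=(\Delta_a)_{a \in J}$, padded with zeros, where $J$ comes from Lemma \ref{lemma:few-hypotheses}. Since $\max_aX_{\Delta_a} \geq Y_B$, inequality \eqref{eq:radius} gives $\widehat h(\Delta) \geq (\tau-C/\ell)h_{\U}(\Delta)$. By \eqref{eq:empirical}, the POVM \eqref{eq:random-POVM} satisfies
\[ h_{\M}(\Delta) \geq (\tau-C_2/\ell)\,h_{\U}(\Delta). \]
Take $\tau=\theta+C_2/\ell$. The hypothesis of (ii), with a large enough constant, ensures that $\tau<1$ and that $m$ is large enough for Lemma \ref{lemma:few-hypotheses}. Since $m^\tau=e^{C_2}m^\theta$, the number $n+1$ of outcomes is as claimed.

\section{Proof of Theorem \ref{theorem:steering}} \label{section:proof-steering}

Suppose that all the POVMs \eqref{eq:noisy} are post-processings of $\M$. Each operator $\eta\proj{\psi}+(1-\eta)\Id/d$ is then a nonnegative combination of the $M_i$. As it has trace $1$, it is a convex combination of the states $M_i/\tr M_i$. Thus $r(d,\eta) \geq v(d,\eta)$. For $\eta=\theta\eta_d$ we have $\theta\log d-1 \leq \eta d \leq 2\log d$, and the lower bound follows from Theorem \ref{theorem:polytope}.

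For the upper bound, let $\ell=\log d$ and $\e=1/\ell$; we may assume that $d$ is large. Let $k \leq d$ be a positive integer, to be chosen below. The models of \cite{APBTA,WJD} answer with the basis vector closest to $\psi$. We restrict this choice to $k$ random basis vectors and make it smooth. For a basis $e$, write $t_a=|\langle e_a,\psi\rangle|^2$ and
\[ f_a^e(\psi) = \binom dk^{-1}\sum_{J \ni a,\ \card J=k}\ \frac{\exp(d^2t_a)}{\sum_{b \in J}\exp(d^2t_b)}. \]
Then $\sum_af_a^e=1$, $0 \leq f_a^e \leq k/d$ and $\E f_a^e=1/d$. By symmetry, $d\E[f_a^e(\psi)\proj{\psi}]=P_a^{e,\eta'}$ for a number $\eta'$ which depends on neither $e$ nor $a$. The average of $(t_a)_{a \in J}$ with weights proportional to $\exp(d^2t_a)$ is at least $\max_{a \in J}t_a-d^{-2}\log k$. Moreover $\E\max_{a \in J}t_a=H_k/d$, as one sees by passing to a Gaussian vector. Hence
\begin{equation} \label{eq:visibility} \eta'+\frac{1-\eta'}{d} = \E\sum_af_a^et_a \geq \frac{H_k-1}{d}, \qquad \text{and so} \qquad \eta' \geq \frac{\log k-2}{d-1}. \end{equation}

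Let $n=\lceil C_1kd^2\ell^5\rceil$. We claim that there are unit vectors $\psi_1,\dots,\psi_n$ satisfying \eqref{eq:good-event} and such that, for all $e$, all $a$ and all $B \in \cH(\C^d)$,
\begin{equation} \label{eq:uniform} \frac1n\sum_if_a^e(\psi_i)X_B(\psi_i) \geq \tr(P_a^{e,\eta'}B)-\frac{2\e}{d}\|B\|_{2(1)}. \end{equation}

To see this, draw the vectors at random and first fix $e$, $a$ and $B$ with $\|B\|_{2(1)} \leq 1$. The left-hand side has expectation $\tr(P_a^{e,\eta'}B)$. The function $\chi=\frac dkf_a^e$ takes values in $[0,1]$ and has mean $1/k$. By H\"older's inequality and \eqref{eq:moments}, for $q \geq 2$,
\[ \E|\chi X_B|^q \leq (\E\chi)^{1-1/\ell}\,\|X_B\|_{L^{q\ell}}^q \leq \frac 3k(C\ell q)^q. \]
Apply \eqref{eq:bernstein} to $\chi X_B$ with $t=\e/k$. It shows that the left-hand side of \eqref{eq:uniform} is within $\e/d$ of its expectation, except with probability $2\exp(-cn/(k\ell^4))$.

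Now identify bases with unitary matrices, equipped with the operator norm, and let $B$ range over the unit ball of $\|\cdot\|_{2(1)}$. For each $\psi$ and $a$, the map $(e,B)\mapsto f_a^e(\psi)X_B(\psi)$ is $Cd^3$-Lipschitz. The set of pairs $(e,B)$ has a $d^{-6}$-net with at most $\exp(Cd^2\ell)$ points. Passing to the nearest point of the net changes the deviation by at most $Cd^{-3} \leq \e/d$. If $C_1$ is large enough, a union bound over the net and over $a$, together with Proposition \ref{proposition:AL}, proves the claim.

Let $\M$ be the POVM \eqref{eq:random-POVM}, and let $\Delta$ be a $d$-tuple of Hermitian operators with sum zero. Since $\sum_af_a^e=1$, inequality \eqref{eq:uniform} gives
\[ \widehat h(\Delta) \geq \sum_a\tr(P_a^{e,\eta'}\Delta_a)-\frac{2\e}{d}\sum_a\|\Delta_a\|_{2(1)} = \eta'\sum_a\form{e_a}{\Delta_a}-\frac{2\e}{d}\sum_a\|\Delta_a\|_{2(1)}. \]
The largest of $d$ real numbers with sum zero is at least $\frac1{2d}$ times the sum of their absolute values. So \eqref{eq:moments} and \eqref{eq:good-event} also give $\widehat h(\Delta) \geq \frac cd\sum_a\|\Delta_a\|_{2(1)}$. Combining these two estimates with \eqref{eq:empirical}, we get
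\[ (1+C_2/\ell)\,h_{\M}(\Delta) \geq \eta'\sum_a\form{e_a}{\Delta_a}. \]
As $h_{\M}(\Delta) \geq 0$, it follows that for $0 \leq \eta \leq \eta'/(1+C_2/\ell)$,
\[ h_{\M}(\Delta) \geq \sum_a\tr(P_a^{e,\eta}\Delta_a). \]
Adding the same operator $B$ to every $\Delta_a$ increases both sides by $\tr B$, so this inequality holds for all $d$-tuples. Since $h_{\M}$ is the support function of $K^d_{\M}$, the POVM $P^{e,\eta}$ is a post-processing of $\M$, for every basis $e$.

Finally take $k=\lceil\exp(C_2+2)\,d^\theta\rceil$, which is at most $d$ when $\log d \geq C/(1-\theta)$. By \eqref{eq:visibility} and the inequality $H_d-1 \leq \ell$,
\[ \eta' \geq \frac{\theta\ell+C_2}{d-1} \geq (1+C_2/\ell)\,\theta\eta_d. \]
Hence $r(d,\theta\eta_d) \leq n+1 \leq Cd^{2+\theta}\log^5d$.

\end{document}
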